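\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Concentration and exact rates for two time scale stochastic
approximation with a degenerate fast equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two time scale stochastic approximation when the fast equilibrium
attracts with a force of order $p>1$. We prove a concentration bound valid for
all time and find exact almost sure rates. If the slow stepsize $b_n$ is
polynomially larger than $a_n^{2p/(p+1)}$, where $a_n$ is the fast stepsize,
then the time scales merge: the error divided by $(b_n/a_n)^{1/(p-1)}$ follows a
differential equation with no small parameter. It may oscillate forever, or the
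two iterates may exchange roles. For an explicit system both outcomes have
positive probability, so the exponent of convergence is random.
\end{abstract}

\section{Introduction}

Let $x_n\in\R^d$ and $y_n\in\R^s$, $n\ge1$, be generated by
\begin{align}
x_{n+1}&=x_n+a_n\big(h(x_n,y_n)+M^{(1)}_{n+1}\big),\label{eq:x}\\
y_{n+1}&=y_n+b_n\big(g(x_n,y_n)+M^{(2)}_{n+1}\big),\label{eq:y}
\end{align}
where $0<b_n\le a_n\le1$ and $\epsilon_n:=b_n/a_n\to0$. The usual model for
this scheme is the ordinary differential equation (ODE)
\begin{equation}\label{eq:sp}
\dot x=h(x,y),\qquad \dot y=\epsilon\,g(x,y),\qquad \epsilon\downarrow0 .
\end{equation}
Suppose that $\lambda(y)$ is globally asymptotically stable for
$\dot x=h(x,y)$ with $y$ frozen, and that $y^*$ is so for
$\dot y=g(\lambda(y),y)$. Under standard conditions, bounded iterates then
converge to $(\lambda(y^*),y^*)$ \cite{B97}.

Borkar and Pattathil \cite{BP} bounded the probability that $x_n-\lambda(y_n)$
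and $y_n-y^*$ stay small for all time. Their stated hypotheses ask only for
asymptotic stability of $\lambda(y)$. Their proof, however, uses exponential
decay of the fundamental matrix $\Phi_x$ of the linearized fast ODE. That
estimate comes from \cite{TB} and needs a Hurwitz Jacobian. For
$h(x,y)=-(x-y)^3$ the equilibrium is globally asymptotically stable, yet
$\Phi_x$ along it is the identity. We ask what replaces their bound in such a
case, and whether $x_n$ is still the fast iterate.

If the restoring force at distance $\delta$ has order $\delta^p$, then $x_n$
relaxes at rate $a_n\delta^{p-1}$ per step, against $b_n$ for $y_n$. So $x_n$
should be the faster one only outside the radius $r_n$, where
\[
r_n:=\epsilon_n^{1/(p-1)},\qquad \sigma_n:=(a_n\log n)^{1/(p+1)},\qquad
\ell_n:=(na_n)^{-1/(p-1)},\qquad q_n:=\sigma_n+\ell_n .
\]
Here $\sigma_n$ is the noise level and $\ell_n$ is the decay of the fast ODE by
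itself. Take
\begin{equation}\label{eq:steps}
a_n=n^{-\alpha},\quad b_n=n^{-\beta},\quad 0<\alpha<\beta<1,\qquad
\beta_*:=\frac{2p\alpha}{p+1}.
\end{equation}
Then $\sigma_n=o(r_n)$ exactly when $\beta<\beta_*$. Our concentration bound
(Theorem \ref{th:conc}) shows that the error is $O(r_n+\sigma_n)$. For
nondegenerate noise we find the following (Theorem \ref{th:rates}).
\begin{itemize}
\item If $\beta\ge\beta_*$, the exact rate is $\sigma_n$.
\item If $\beta<\beta_*$, the rate depends on the stability of
$B=\partial_yg$, the Jacobian of the slow drift with the \emph{fast} variable
frozen. If $B$ is unstable, the exact rate is $r_n$ and the rescaled error
never converges. For scalar iterates it approaches periodic orbits
(Theorem \ref{th:cycle}).
\item If $\beta<\beta_*$ and the system is also stable with the time scales
interchanged, the error can fall to $q_n$, which does not involve $b_n$. It is
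then $y_n$ that tracks an equilibrium determined by $x_n$.
\end{itemize}
For example, let $h=-(x-y)^3$ and $g=By-(1+B)x$ near the origin. Neither
limiting ODE depends on $B$. Yet for $\alpha=0.6$ and $\beta=0.7$ the rate is
$n^{-0.05}$ if $B>0$ and $n^{-0.15}(\log n)^{1/4}$ if $B<0$. In Theorem
\ref{th:random} a single system has each of these two rates with positive
probability.

The earlier rate results that we know of assume an exponentially stable fast
equation. This includes the limit theorems of \cite{KT,MP} and the bounds of
\cite{Doan,HLZ,SA,Vid}. Degenerate \emph{slow} dynamics are allowed in
\cite{Chandak} and in the recent concentration bounds of \cite{SBM}, but the
fast map there is a contraction. Some of our ingredients have antecedents in
other settings. On one time scale, the noise scale $a^{1/4}$ for a cubic drift
appears in \cite{CMM}. For deterministic homogeneous systems with fixed
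$\epsilon$, it is known that a fast subsystem of higher degree yields practical
stability \cite{MEMF}. Scaling $\epsilon$ away near a nonhyperbolic point is
part of the blow-up method \cite{KS}, and the competition of such scales with
noise is studied for diffusions in \cite{BG}.

Translate so that $y^*=0$ and $\lambda(0)=0$. Write $w=(x,y)$,
$e_n=x_n-\lambda(y_n)$ and $M_n=(M_n^{(1)},M_n^{(2)})$. Let $\E_n$ and
$\Prob_n$ denote conditioning on the history up to time $n$. The letters $c,K$
denote positive constants that may change from line to line. A \emph{gauge} is
a function that is positively homogeneous of degree one, and is positive and
$C^2$ off the origin. We assume the following.
\begin{itemize}
\item[\textbf{A1}] The Borel maps $h,g$ are $C^1$ near $0$ and vanish at $0$.
The maps $\lambda,\nabla\lambda$ are Lipschitz and $h(\lambda(y),y)=0$. With
$A=\partial_xg(0)$, $B=\partial_yg(0)$ and $\Lambda=\nabla\lambda(0)$, the
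matrix $F=A\Lambda+B$ is Hurwitz.
\item[\textbf{A2}] $\E_nM_{n+1}=0$ and $\E_n\exp(\|M_{n+1}\|/K)\le2$.
\item[\textbf{A3}] There are $p>1$ and a gauge $W$ such that, for small $w$
with $x\ne\lambda(y)$,
\[
\langle\nabla W(x-\lambda(y)),h(x,y)\rangle\le-c\|x-\lambda(y)\|^p .
\]
\item[\textbf{A4}] Near $0$, $\|\nabla h(w)\|\le K\|w\|^{p-1}$ and
$h(w)=H(w)+o(\|w\|^p)$, where $H$ is $C^1$ and positively homogeneous of
degree $p$.
\end{itemize}
For smooth scalar systems this is the first degeneracy that the hypotheses of
\cite{BP} permit. Indeed, stability gives $h=-(x-\lambda(y))Q(x,y)$ with
$Q\ge0$. If $Q(0)=0$ and the Hessian of $Q$ at $0$ is nonsingular, then A3 and
A4 hold with $p=3$.

Two further conditions are used only where they are named.
\begin{itemize}
\item[\textbf{R}] (Reversed stability.) $B$ is Hurwitz and, with
$\mu=-B^{-1}A$, the origin is asymptotically stable for $\dot x=H(x,\mu x)$.
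\item[\textbf{N}] (Nondegenerate noise.) The $M_n$ are i.i.d., are independent
of $w_1$, and have a density on $\R^{d+s}$.
\end{itemize}
Since the stability assumptions are local, rates are stated on the event
$\Omega_*=\{w_n\to0\}$. Under the global hypotheses of \cite{B97}, which
include $\alpha>1/2$ and bounded iterates, this event has probability one.

\section{Barrier and Tracking Lemmas}

With no exponential decay available, we replace Alekseev's formula by a drift
argument. The first lemma adapts that of Hajek \cite{Hajek} to a moving
barrier.

\begin{lemma}\label{lem:barrier}
Let $G$ be a gauge, $\{u_n\}$ an adapted process, $\Delta_n=u_{n+1}-u_n$, and
$\tau\ge n_0$ a stopping time. Let $\delta_n,m_n,\nu_n$ be positive numbers
with $m_n\le\nu_n$ and
$0\le\delta_n-\delta_{n+1}\le\frac12\min\{m_n,\delta_n\}$. Suppose that on
$\{n_0\le n<\tau\}$ we have $G(u_n)\le\delta_n$ and
\begin{equation}\label{eq:drift}
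\E_ne^{\|\Delta_n\|/\nu_n}\le2,\qquad
\langle\nabla G(u_n),\E_n\Delta_n\rangle\le-m_n
\ \text{ whenever } G(u_n)>\delta_n/2 .
\end{equation}
Put $\theta_k=\inf_{n\ge k}m_n\delta_n/\nu_n^2$. Then on
$\{G(u_{n_0})\le\delta_{n_0}/2\}$,
\[
\Prob_{n_0}\big(\tau<\infty,\ G(u_\tau)>\delta_\tau\big)
\le K\sum_{k\ge n_0}e^{-c\theta_k},
\]
where $c,K$ depend only on $G$.
\end{lemma}

\begin{proof}
We may assume that $\theta_{n_0}$ exceeds a large constant, since otherwise the
bound is trivial. A gauge is Lipschitz and comparable to the norm, and
\begin{equation}\label{eq:taylor}
G(u+\Delta)\le G(u)+\langle\nabla G(u),\Delta\rangle+K\|\Delta\|^2/\|u\|,
\qquad u\ne0 .
\end{equation}
This follows from Taylor's formula if $\|\Delta\|\le\|u\|/2$, and from the
Lipschitz property otherwise. Put $U_n=G(u_n)/\delta_n$ and
\[
D_n:=\delta_{n+1}(U_{n+1}-U_n)=G(u_{n+1})-G(u_n)+U_n(\delta_n-\delta_{n+1}).
\]
Let $n<\tau$ and $L=2\max\{1,\mathrm{Lip}\,G\}$. Then
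$|D_n|\le L\|\Delta_n\|/2+\nu_n/2$, so
$\E_ne^{|D_n|/(L\nu_n)}\le\sqrt2\,e^{1/4}<2$. If also $U_n>1/2$, then
\eqref{eq:taylor} gives
\[
\E_nD_n\le-m_n+K\nu_n^2/\delta_n+m_n/2\le-m_n/4 .
\]
For $0\le t\le m_n/(4L^2\nu_n^2)$ we have $tL\nu_n\le1$, and expanding the
exponential yields
\begin{equation}\label{eq:super}
\E_ne^{tD_n}\le1+t\,\E_nD_n+t^2L^2\nu_n^2\le1 .
\end{equation}

Fix $k\ge n_0$ and put $\vartheta=\theta_k/(8L^2)$. For every $n\ge k$, the
value $t=\vartheta/\delta_{n+1}$ lies in the range above. On
$\{k<\tau,\ U_k\le1/2\}$, stop the process $e^{\vartheta U_n}$, $n\ge k+1$, at
$\tau$ or as soon as $U_n\le1/2$. By \eqref{eq:super} it is a supermartingale,
and $\E_ke^{\vartheta U_{k+1}}\le2e^{\vartheta/2}$. It therefore reaches
$e^{\vartheta}$ with probability at most $2e^{-\vartheta/2}$. On the event in
the statement it does so for the last $k<\tau$ with $U_k\le1/2$. Summing over
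$k$ completes the proof.
\end{proof}

The second lemma is the ODE method in a form that allows amplified noise. Let
$t_n=\sum_{k<n}b_k$. A compact invariant set is \emph{internally chain
transitive} if any two of its points can be joined by finitely many
arbitrarily long orbit segments in the set, with arbitrarily small jumps
between them.

\begin{lemma}\label{lem:ode}
Let $b_n$ be as in \eqref{eq:steps}, let $\Psi$ be $C^1$, and let
\[
u_{n+1}=u_n+b_n\big(\Psi(u_n)+\chi_n\big)+\varsigma_n\xi_{n+1}.
\]
Suppose that $\{\xi_n\}$ satisfies A2 and that the $\varsigma_n$ are
deterministic, with $\varsigma_n^2/b_n=O(n^{-c})$. Then, almost surely on
$\{\sup_n\|u_n\|<\infty,\ \chi_n\to0\}$, the limit set of $\{u_n\}$ is
internally chain transitive for $\dot u=\Psi(u)$.
\end{lemma}

\begin{proof}
Fix $T$. Let $S_n$ be the maximum of
$\|\sum_{j=n}^{k-1}\varsigma_j\xi_{j+1}\|$ over $k$ with $t_k\le t_n+T+2$. The
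Burkholder and Minkowski inequalities give $\E S_n^{2m}=O(n^{-cm})$ for each
$m$. Hence $S_n\to0$ a.s.

Let $\bar u$ be the linear interpolation with $\bar u(t_n)=u_n$. Let $\phi$ be
the flow of $\Psi$, cut off outside the ball of radius $N+1$. On
$\{\sup_{n\ge n_0}\|u_n\|\le N\}$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\sup_{t\ge t_{n_0}}\ \sup_{0\le t'\le T}
\|\bar u(t+t')-\phi_{t'}(\bar u(t))\|
\le K_{N,T}\sup_{n\ge n_0}\big(b_n+\|\chi_n\|+S_n\big),
\end{equation}
as in \cite[Proposition 4.1]{Benaim}. The cut-off has no effect once the right
side is below $1$. By \cite[Theorem 5.7]{Benaim}, a bounded path for which the
left side tends to $0$ as $n_0\to\infty$, for every $T$, has an internally
chain transitive limit set.
\end{proof}

\section{Drift Bounds}

We verify \eqref{eq:drift} in two systems of coordinates, one on each side of
the radius $r_n$.

\subsection{Drift bound outside the radius $r_n$}

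Let $V(y)=(y^\top Py)^{1/2}$, where $F^\top P+PF=-I$. We have
$g(\lambda(y),y)=Fy+o(\|y\|)$, and $g$ is Lipschitz near $0$. Hence, for small
$w$ with $y\neq0$,
\begin{equation}\label{eq:V}
\langle\nabla V(y),g(x,y)\rangle\le-c_0V(y)+K_0\|x-\lambda(y)\|
\end{equation}
with constants $c_0,K_0>0$. Multiply $W$ by a constant so that
$K_0\|\cdot\|\le c_0W/4$, and put
\[
R(w)=\max\{W(x-\lambda(y)),V(y)\}.
\]
This function is comparable to $\|w\|$.

\begin{lemma}\label{lem:outer}
There are $\eta,c,K>0$ with the following property. Suppose that
$R(w_n)\le\delta_n\le\eta$, $b_n\le\delta_n$ and
$\epsilon_n\le\eta\delta_n^{p-1}$. Then \eqref{eq:drift} holds with
$(u_n,G,m_n,\nu_n)$ equal to each of
\[
(e_n,\ W,\ ca_n\delta_n^p,\ Ka_n),\qquad (y_n,\ V,\ cb_n\delta_n,\ Kb_n).
\]
\end{lemma}

\begin{proof}
The increments of $e_n$ and $y_n$ are bounded by $Ka_n(1+\|M_{n+1}\|)$ and
$Kb_n(1+\|M_{n+1}\|)$. Thus A2 gives the exponential moments. If
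$V(y_n)>\delta_n/2$, the right side of \eqref{eq:V} is at most
$-c_0\delta_n/4$. This proves the claim for $y_n$.

Since $\nabla\lambda$ is Lipschitz and $\|g(w_n)\|\le K\delta_n$,
\[
\|\E_n\lambda(y_{n+1})-\lambda(y_n)\|\le K(b_n\delta_n+b_n^2)
\le2K\eta\,a_n\delta_n^p .
\]
If $W(e_n)>\delta_n/2$, then A3 gives
$\langle\nabla W(e_n),a_nh(w_n)\rangle\le-ca_n\delta_n^p$. As $\nabla W$ is
bounded, this term dominates when $\eta$ is small.
\end{proof}

\subsection{Drift bound inside the radius $r_n$}

Assume R. Rosier's theorem \cite{Rosier} states that an asymptotically stable,
continuous, homogeneous vector field has a homogeneous strict Lyapunov function
that is smooth off the origin. A suitable power of this function is a gauge
$\bar W$ with
\[
\langle\nabla\bar W(x),H(x,\mu x)\rangle\le-c\|x\|^p .
\]
Define $\bar V$ like $V$, with $B$ in place of $F$, and put $v=y-\mu x$. By A4
and the identity $A+B\mu=0$,
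\begin{equation}\label{eq:inner}
h(w)=H(x,\mu x)+O(\|w\|^{p-1}\|v\|)+o(\|w\|^p),\qquad g(w)=Bv+o(\|w\|).
\end{equation}
Put $\bar R(w)=\max\{\bar W(x),N\bar V(v)\}$, with $N\ge1$ to be chosen. This
function is also comparable to $\|w\|$.

\begin{lemma}\label{lem:inner}
There are $N,\eta,c,K>0$ with the following property. Suppose that
$\bar R(w_n)\le\delta_n\le\eta$ and $\delta_n^{p-1}\le\eta\epsilon_n$. Then
\eqref{eq:drift} holds with $(u_n,G,m_n,\nu_n)$ equal to each of
\[
(x_n,\ \bar W,\ ca_n\delta_n^p,\ Ka_n),\qquad
(v_n,\ N\bar V,\ cb_n\delta_n,\ Ka_n).
\]
\end{lemma}

\begin{proof}
Both increments are bounded by $Ka_n(1+\|M_{n+1}\|)$. We have
$\|w_n\|\le K\delta_n$ and $\|v_n\|\le K\delta_n/N$, with $K$ independent of
$N$. If $\bar W(x_n)>\delta_n/2$, then \eqref{eq:inner} gives
\[
\langle\nabla\bar W(x_n),h(w_n)\rangle\le\big(-c+K/N+o(1)\big)\delta_n^p,
\]
where $o(1)$ refers to $\eta\to0$. Fixing $N$ large proves the claim for $x_n$.

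Next, $\E_nv_{n+1}-v_n=b_ng(w_n)-a_n\mu h(w_n)$, and
$a_n\|h(w_n)\|\le Ka_n\delta_n^p\le K\eta b_n\delta_n$. So the mean increment
of $v_n$ is $b_n(Bv_n+o(\delta_n))$. Since
$\langle\nabla\bar V(v),Bv\rangle\le-c\bar V(v)$, the claim for $v_n$ follows
for small $\eta$.
\end{proof}

\section{Concentration Bounds}

\subsection{Concentration of $\|w_n\|$}

Consider positive radii $\delta_n$, $n\ge n_0$, that satisfy
\begin{equation}\label{eq:delta}
\delta_{n_0}\le\eta,\qquad
0\le\delta_n-\delta_{n+1}\le\eta\min\{b_n\delta_n,\ a_n\delta_n^p\},
\end{equation}
and put $\Theta_k=\inf_{n\ge k}\delta_n^{p+1}/a_n$. We bound the probability of
leaving these radii by $K\sum_ke^{-c\Theta_k}$. Such a bound is trivial if
$\Theta_{n_0}<1$, so we may assume that $b_n\le a_n\le\delta_n$.

Let $\tau$ be the first $n\ge n_0$ with $R(w_n)>\delta_n$ in the setting of
Lemma \ref{lem:outer}, or with $\bar R(w_n)>\delta_n$ in that of Lemma
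\ref{lem:inner}. If $\tau<\infty$, one of the two coordinates is beyond its
barrier at time $\tau$. For small $\eta$, Lemma \ref{lem:barrier} applies to
each coordinate. Up to constants, $m_n\delta_n/\nu_n^2$ equals
\[
\delta_n^{p+1}/a_n\ \text{ for $e_n$ and $x_n$},\qquad
\delta_n^2/b_n\ \text{ for $y_n$},\qquad
b_n\delta_n^2/a_n^2\ \text{ for $v_n$}.
\]
The second is at least the first because $b_n\le a_n$ and $\delta_n\le1$. The
third is at least the first because $\epsilon_n\ge\delta_n^{p-1}$ in Lemma
\ref{lem:inner}. We have proved the following, for arbitrary stepsizes.

\begin{theorem}\label{th:conc}
There are $\eta,c,K>0$ such that the following hold for all $n_0$ and all radii
satisfying \eqref{eq:delta}.

(a) If $\epsilon_n\le\eta\delta_n^{p-1}$ for all $n\ge n_0$, then on
$\{R(w_{n_0})\le\delta_{n_0}/2\}$,
\[
\Prob_{n_0}\big(R(w_n)\le\delta_n\ \ \forall n\ge n_0\big)\ \ge\
1-K\sum_{k\ge n_0}\exp\Big(-c\inf_{n\ge k}\frac{\delta_n^{p+1}}{a_n}\Big).
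\]
This part does not use A4.

(b) If R holds and $\delta_n^{p-1}\le\eta\epsilon_n$ for all $n\ge n_0$, the
same statement holds with $\bar R$ in place of $R$.
\end{theorem}

To compare with \cite{BP}, let $a_n$ decrease, fix $\delta\le\eta$, and take
$\delta_n=\max\{\delta,\eta\prod_{k=n_0}^{n-1}(1-\eta b_k)\}$. Suppose that
$\epsilon_n\le\eta\delta^{p-1}$ for $n\ge n_0$ and $R(w_{n_0})\le\eta/2$. After
a slow time of order $\log(1/\delta)$, we then have $R(w_n)\le\delta$ forever,
except with probability at most $K\sum_{n\ge n_0}\exp(-c\delta^{p+1}/a_n)$.

\subsection{Almost sure upper bounds}

From now on the stepsizes are those of \eqref{eq:steps}. Note that
$\ell_n=o(r_n)$, so $q_n=o(r_n)$ when $\beta<\beta_*$.

\begin{lemma}\label{lem:upper}
(i) Almost surely on $\Omega_*$, $\limsup_n\|w_n\|/(r_n+\sigma_n)\le K$.

(ii) Assume R and $\beta<\beta_*$. Almost surely on $\{w_n/r_n\to0\}$, we have
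$\limsup_n\|w_n\|/q_n\le K$ and $y_n-\mu x_n=o(q_n)$.
\end{lemma}

\begin{proof}
In case (i) put $\rho_n=r_n+\sigma_n$ and $d_0=\eta$. In case (ii) put
$\rho_n=q_n$ and $d_0=\eta^{1/(p-1)}r_{n_0}$. For a large constant $C$, let
\[
\delta_n=\max\{d_0(n_0/n)^{1/(p-1)},\ C\rho_n\}.
\]
For large $n_0$ we have $\delta_{n_0}=d_0\le\eta$, and $\delta_n=C\rho_n$
eventually. Also $0\le\delta_n-\delta_{n+1}\le K\delta_n/n$, with $K$
independent of $C$. Since $nb_n\to\infty$ and
$na_n\delta_n^{p-1}\ge C^{p-1}$, condition \eqref{eq:delta} holds for large $C$
and $n_0$.

In case (i), $\epsilon_n\le C^{1-p}\delta_n^{p-1}$. In case (ii),
$\delta_n^{p-1}\le\eta\epsilon_n$, because $n\epsilon_n$ increases and
$q_n=o(r_n)$. So Theorem \ref{th:conc} applies. As
$\Theta_k\ge C^{p+1}\log k$, its failure probability tends to $0$ as
$n_0\to\infty$, provided $C$ is large. On the event named in (i) or (ii), its
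initial condition holds for all large $n_0$. Fatou's lemma gives both bounds on
$\|w_n\|$.

For the last claim put $u_n=v_n/q_n$, which is bounded. We have
\[
q_n/q_{n+1}=1+o(b_n),\qquad g(w_n)/q_n=Bu_n+o(1),\qquad
a_n\|h(w_n)\|/q_n\le Ka_nq_n^{p-1}=o(b_n).
\]
Thus Lemma \ref{lem:ode} applies with $\Psi(u)=Bu$ and
$\varsigma_n=a_n/q_{n+1}$, for which
$\varsigma_n^2/b_n=O(n^{\beta-\beta_*})$. Since $B$ is Hurwitz, the only
nonempty compact invariant set is $\{0\}$. Hence $u_n\to0$.
\end{proof}

\section{Exact Rates}

\subsection{Lower bounds for $\|w_n\|$}

Cases (ii) and (iii) below are statements on the avoidance of traps
(cf.\ \cite{Pemantle}), although the iterates do converge to the point in
question. Their proof applies the null set argument familiar from gradient
methods \cite{PPW} inside a shrinking ball.

\begin{lemma}\label{lem:lower}
Assume N. Then $\limsup_n\|w_n\|/\rho_n\ge c$ a.s.\ in each of these cases:

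(i) $\rho_n=\sigma_n$ and $\beta_*<1$;

(ii) $\rho_n=r_n$ and $B$ has an eigenvalue with positive real part;

(iii) $\rho_n=\ell_n$ and $B$ is Hurwitz.
\end{lemma}

\begin{proof}
(i) For a small constant $\kappa>0$ and large $n$, put
\[
j=\lceil\tfrac14(1-\beta_*)\log n\rceil,\qquad
\delta=(\kappa ja_n)^{1/(p+1)},\qquad
l=\lceil(ja_n\delta^{p-1})^{-1}\rceil=n^{\beta_*+o(1)} .
\]
The interval $[n,2n)$ contains $n^{1-\beta_*+o(1)}$ disjoint blocks of $jl$
steps. Suppose that $\|w_k\|\le\delta$ throughout $[n,2n]$. By \eqref{eq:x} and
A4, the sum of $a_kM^{(1)}_{k+1}$ over each block then has norm at most
$2\delta+Kjla_n\delta^p\le K_1\delta$, with $K_1$ independent of $\kappa$.

Split a block into $j$ runs of $l$ steps. By the Berry--Esseen theorem, the
first coordinate of the sum over a run exceeds its standard deviation with
probability at least $e^{-2}$. That standard deviation is at least
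$c_1a_n\sqrt l$. If this happens in all $j$ runs, the block sum has norm at
least $c_1ja_n\sqrt l\ge c_1\delta/\sqrt\kappa$, which exceeds $K_1\delta$ for
small $\kappa$. Each block has this property with probability at least
$e^{-2j}\ge e^{-2}n^{-(1-\beta_*)/2}$, independently of the others. Hence
$\Prob(\max_{n\le k\le2n}\|w_k\|\le\delta)\to0$. Since $\delta\ge c\sigma_k$
for all $k\ge n$, the claim follows.

For (ii) and (iii), fix a small $\kappa>0$, a large $m$, and the values of
$M_k$ for $k>m$. Let $Z$ be the Borel set of points $w_m$ from which
$\|w_n\|\le\kappa\rho_n$ for all $n\ge m$. We shall find a subspace
$E\ne\{0\}$ whose translates each meet $Z$ at most once. By Fubini's theorem,
$Z$ is then Lebesgue null. As $w_m$ has a density and is independent of the
later noise, $\Prob(\|w_n\|\le\kappa\rho_n\ \forall n\ge m)=0$, which suffices.
Let $\Delta_n=(\Delta^x_n,\Delta^y_n)$ be the difference of two trajectories
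that start in $Z$. The noise cancels in this difference.

(ii) By A1 and A4,
\[
\Delta_{n+1}=(I+b_nJ)\Delta_n+b_n\zeta_n,\qquad
J=\begin{pmatrix}0&0\\A&B\end{pmatrix},\qquad
\|\zeta_n\|\le\big(K\kappa^{p-1}+o(1)\big)\|\Delta_n\| .
\]
Let $E$ be the unstable subspace of $J$ and $E'$ its invariant complement.
Choose $c_1>0$ and norms on these spaces so that, for small $b$, the map $I+bJ$
multiplies norms by at least $1+4c_1b$ on $E$ and by at most $1+c_1b$ on $E'$.
Suppose that $\|\Delta_n^{E'}\|\le\|\Delta_n^{E}\|$. For small $\kappa$ and
large $m$, both components of $\zeta_n$ then have norm at most
$c_1\|\Delta_n^E\|$, so
\[
\|\Delta^E_{n+1}\|\ge(1+3c_1b_n)\|\Delta_n^E\|,\qquad
\|\Delta^{E'}_{n+1}\|\le(1+2c_1b_n)\|\Delta_n^E\| .
\]
If $\Delta_m\in E$, induction shows that $\|\Delta^E_n\|$ is nondecreasing.
Since $\Delta_n\to0$, this forces $\Delta_m=0$.

(iii) Take $E=\R^d\times\{0\}$. The norm $\bar V$ is defined because $B$ is
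Hurwitz. For large $n$,
\[
\bar V(\Delta^y_{n+1})\le(1-2c_1b_n)\bar V(\Delta^y_n)+K_1b_n\|\Delta^x_n\|,
\qquad
\|\Delta^x_{n+1}-\Delta^x_n\|\le K\kappa^{p-1}\|\Delta_n\|/n .
\]
Suppose that $\bar V(\Delta^y_n)\le(K_1/c_1)\|\Delta^x_n\|$. Then
\[
\bar V(\Delta^y_{n+1})\le(K_1/c_1)(1-c_1b_n)\|\Delta^x_n\|,\qquad
\|\Delta^x_{n+1}\|\ge(1-K_2\kappa^{p-1}/n)\|\Delta^x_n\| .
\]
Since $nb_n\to\infty$, the supposition holds again at time $n+1$. So
$\Delta_m\in E\setminus\{0\}$ would make $\|\Delta_n^x\|$ at least a positive
multiple of $n^{-K_2\kappa^{p-1}}$. For small $\kappa$ this contradicts
$\Delta_n=O(\ell_n)$.
\end{proof}

\subsection{Limit set of $w_n/r_n$}

Let $\beta<\beta_*$ and $\hat w_n=w_n/r_n$. The identity
$a_n/r_n=b_nr_n^{-p}$ turns \eqref{eq:x}--\eqref{eq:y} into
\begin{equation}\label{eq:rescaled}
\hat w_{n+1}=\frac{r_n}{r_{n+1}}\left[\hat w_n+b_n
\begin{pmatrix}r_n^{-p}h(r_n\hat w_n)\\ r_n^{-1}g(r_n\hat w_n)\end{pmatrix}
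\right]+\frac{a_n}{r_{n+1}}
\begin{pmatrix}M^{(1)}_{n+1}\\ \epsilon_nM^{(2)}_{n+1}\end{pmatrix}.
\end{equation}
Both drifts now carry the same stepsize. We have $r_n/r_{n+1}=1+o(b_n)$, and
the drift converges, uniformly on bounded sets, to that of
\begin{equation}\label{eq:limit}
\dot x=H(x,y),\qquad \dot y=Ax+By .
\end{equation}
This is the leading part of \eqref{eq:sp} with $\epsilon=1$. For
$\varsigma_n=a_n/r_{n+1}$ we have
$\varsigma_n^2/b_n\sim a_n/r_n^{p+1}=n^{(\beta-\beta_*)(p+1)/(p-1)}$. Lemma
\ref{lem:upper}(i) shows that $\hat w_n$ is bounded a.s.\ on $\Omega_*$. Lemma
\ref{lem:ode} therefore yields:

\begin{theorem}\label{th:limit}
Let $\beta<\beta_*$. Almost surely on $\Omega_*$, the sequence $w_n/r_n$ is
bounded, and its limit set $\mathcal L$ is internally chain transitive for
\eqref{eq:limit}.
\end{theorem}

\subsection{The three regimes}

Say that $u_n$ has \emph{exact order} $\rho_n$ if
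$0<\limsup_n\|u_n\|/\rho_n<\infty$. Lemmas \ref{lem:upper} and \ref{lem:lower}
determine the exact order of $w_n$. Two observations pass from $w_n$ to its
components.

First, suppose that $w_n$ has exact order $\rho_n$, where $\rho_n$ is
$\sigma_n$, $q_n$ or, if $\beta<\beta_*$, $r_n$. Then a.s.\ so has $e_n$.
Indeed, where $e_n=o(\rho_n)$, Lemma \ref{lem:ode} applies to $y_n/\rho_n$ with
$\Psi(u)=Fu$ and $\varsigma_n=b_n/\rho_{n+1}$, since
$\varsigma_n^2/b_n=O(n^{-\beta+2\alpha/(p+1)})$. It gives $y_n=o(\rho_n)$ and
hence $w_n=o(\rho_n)$.

Second, rescaling A3 gives
\begin{equation}\label{eq:Hsign}
\langle\nabla W(x-\Lambda y),H(x,y)\rangle\le-c\|x-\Lambda y\|^p,
\qquad x\ne\Lambda y .
\end{equation}
An equilibrium of \eqref{eq:limit} thus has $x=\Lambda y$ and $Fy=0$, so it is
the origin. Moreover, $W(x)$ strictly decreases along any nonzero orbit
contained in $\{y=0\}$. The only nonempty compact invariant subset of $\{y=0\}$
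is therefore $\{0\}$. So if $\mathcal L\ne\{0\}$, then $\mathcal L$ is not a
single point and $y_n$ has exact order $r_n$.

Finally, $q_n\sim\sigma_n$ if $\beta_*<1$, and $q_n\sim\ell_n$ if $\beta_*>1$.
Together these facts prove:

\begin{theorem}\label{th:rates}
Assume N. The following hold almost surely on $\Omega_*$.

(a) If $\beta\ge\beta_*$, then $w_n$ and $x_n-\lambda(y_n)$ have exact order
$\sigma_n$.

(b) If $\beta<\beta_*$ and $B$ has an eigenvalue with positive real part, then
$w_n$, $x_n-\lambda(y_n)$ and $y_n$ have exact order $r_n$, and $w_n/r_n$ does
not converge.

(c) If $\beta<\beta_*$, $\beta_*\ne1$ and R holds, then either the conclusions
of (b) hold, or
\begin{equation}\label{eq:reversal}
w_n\text{ and }x_n-\lambda(y_n)\text{ have exact order }q_n,
\quad\text{while}\quad y_n-\mu x_n=o(q_n).
\end{equation}
If \eqref{eq:limit} is globally asymptotically stable, only
\eqref{eq:reversal} occurs.
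\end{theorem}

The subspace $y=\mu x$ is tangent to $\{g=0\}$. So in \eqref{eq:reversal} the
iterates approach the origin along the equilibria of the slow equation,
transversally to those of the fast one. The theorem also shows that the worst
case exponent under A1--A4 is
\[
\min\Big\{\frac{\alpha}{p+1},\ \frac{\beta-\alpha}{p-1}\Big\}.
\]
For fixed $\beta$ its largest value is $\beta/(2p)$, attained when
$\beta=\beta_*$.

\section{Scalar Iterates}

In this section $d=s=1$, $\beta<\beta_*$, and N holds.

\subsection{Limit cycles}

Let $B>0$. On the line $y=\mu x$ we have $x-\Lambda y=(F/B)x$, and $F/B<0$. So
\eqref{eq:Hsign} gives $xH(x,\mu x)\ge c|x|^{p+1}$. Along \eqref{eq:limit},
with $v=y-\mu x$,
\[
\frac{d}{dt}\frac{x^2+v^2}{2}\ge c|x|^{p+1}+Bv^2-K\|w\|^p|v|
\ge c|x|^{p+1}+\frac B2v^2-K\|w\|^{2p}.
\]
This is positive for small $w\ne0$, because $2p>p+1>2$. Thus the origin repels,
and no sufficiently fine chain leads to it from a given nonzero point. By
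Theorem \ref{th:rates}(b), $\mathcal L$ contains a nonzero point. Hence
$0\notin\mathcal L$, and $\mathcal L$ contains no equilibrium. By the theorem
of Bena\"im and Hirsch \cite{BH}, an internally chain transitive set of a
planar flow that contains no equilibrium consists of periodic orbits.

Now suppose that
\begin{equation}\label{eq:power}
H(x,y)=-\varphi(x-\Lambda y),\qquad \varphi(e)=\kappa|e|^{p-1}e,\quad\kappa>0 .
\end{equation}
If $\Lambda\ne0$, the coordinates $e=x-\Lambda y$ and $X=|F|x$ turn
\eqref{eq:limit} into
\begin{equation}\label{eq:lienard}
\dot e=X-\psi_1(e),\qquad\dot X=-\psi_2(e),\qquad
\psi_1(e)=\varphi(e)-Be,\quad\psi_2(e)=|F|\varphi(e).
\end{equation}
Li\'enard's theorem \cite[Section 3.8]{Perko} gives exactly one nonconstant
periodic orbit under these conditions: $\psi_1,\psi_2$ are odd and $C^1$;
$e\psi_2(e)>0$ for $e\ne0$; $\psi_1'(0)<0$; and $\psi_1$ has a single positive
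zero, beyond which it increases to infinity. They all hold when $B>0$. In that
case $F<0$ also forces $\Lambda\ne0$.

Let $B<0$ instead. Then $H(x,\mu x)=-\varphi(Fx/B)$ with $F/B>0$, so R holds.
If $\Lambda\ne0$, the function $X^2/2+\int_0^e\psi_2$ has derivative
$-\psi_1(e)\psi_2(e)$ along \eqref{eq:lienard}. This is negative unless $e=0$,
and LaSalle's principle gives global asymptotic stability. If $\Lambda=0$, the
same conclusion follows from $\dot x=-\varphi(x)$ and $\dot y=Ax+By$. We have
shown:

\begin{theorem}\label{th:cycle}
The following hold almost surely on $\Omega_*$.

(a) If $B>0$, the limit set of $w_n/r_n$ is a union of nonconstant periodic
orbits of \eqref{eq:limit}. In particular, $\liminf_n\|w_n\|/r_n>0$.

(b) If $B>0$ and \eqref{eq:power} holds, the limit set is the unique such orbit
$\Gamma$. Thus $\limsup_n|y_n|/r_n=\max_\Gamma|y|$, a constant that does not
depend on the law of the noise.

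(c) If $B<0$, \eqref{eq:power} holds and $\beta_*\ne1$, then
\eqref{eq:reversal} holds.
\end{theorem}

\subsection{A random rate of convergence}

We show that both alternatives of Theorem \ref{th:rates}(c) can occur in one
system. Take standard Gaussian noise and, for a small $\gamma>0$,
\begin{equation}\label{eq:example}
h(x,y)=\min\{x^2+xy+y^2,1\}\,(y-\gamma x),\qquad g(x,y)=-\tanh(x+\gamma y).
\end{equation}
These maps are Lipschitz, $g$ is bounded, and $\lambda(y)=y/\gamma$. Both
limiting ODEs are globally asymptotically stable, as \cite{BP} requires.
Assumptions A1--A4 hold with $p=3$. Also $B=-\gamma$, $\mu=-1/\gamma$, and
$H(x,\mu x)$ is a negative multiple of $x^3$, so R holds. For $n_0\ge2$, the
point $w_{n_0}$ lies in any given nonempty open set with positive probability.

The proof of Lemma \ref{lem:upper}(ii) shows that, for large $n_0$, we have
$w_n=O(q_n)$ with conditional probability at least $1/2$ when $w_{n_0}$ is
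close enough to $0$. So this event has positive probability.

For the other alternative, note that \eqref{eq:limit} reads
\[
\dot x=(x^2+xy+y^2)(y-\gamma x),\qquad\dot y=-x-\gamma y .
\]
At $\gamma=0$, direct differentiation gives
\[
\frac d{dt}\Big[e^{y^2}(x^2+y^2-1)\Big]=2x^2y^2e^{y^2}\ge0,
\]
and nonzero orbits cross the axes transversally. The backward time-one map thus
sends the closed unit disc into its interior. By compactness and continuous
dependence, there is $\varepsilon\in(0,1)$ such that for all small $\gamma$
this map sends the closed disc of radius $1+\varepsilon$ into the open unit
disc. Every solution on $[0,1]$ therefore satisfies
\begin{equation}\label{eq:trap}
\|w(0)\|\ge1\quad\Longrightarrow\quad\|w(1)\|>1+\varepsilon .
\end{equation}

Condition on $1\le\|\hat w_{n_0}\|\le2$. Apply Theorem \ref{th:conc}(a) with
$\delta_n=Cr_n$ and $C$ large. It gives a constant $N$ such that
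$\sup_{n\ge n_0}\|\hat w_n\|\le N$ with conditional probability tending to $1$
as $n_0\to\infty$. On that event, the remainder $\chi_n$ arising from
\eqref{eq:rescaled} is bounded by a deterministic null sequence. The variable
$\sup_{n\ge n_0}S_n$ is independent of $w_{n_0}$ and tends to $0$ a.s.

So for large $n_0$, with conditional probability at least $1/2$, we have
$\sup_{n\ge n_0}\|\hat w_n\|\le N$ and the right side of \eqref{eq:gronwall},
with $T=1$, is below $\varepsilon$. By \eqref{eq:trap} and induction, the
interpolation of $\hat w_n$ then has norm at least $1$ at all the times
$t_{n_0}+j$, $j=0,1,\dots$. Hence $w_n$ converges to $0$ with exact order
$r_n$. With Theorem \ref{th:rates}(c), this proves:

\begin{theorem}\label{th:random}
Consider \eqref{eq:example} with small $\gamma>0$, standard Gaussian noise and
any initial point. Let $0<\alpha<\beta<\min\{1,3\alpha/2\}$ and
$\alpha\ne2/3$. With positive probability $w_n$ has exact order $r_n$, and with
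positive probability it has exact order $q_n$. These two events exhaust
$\Omega_*$ up to a null set. For $\alpha=0.6$ and $\beta=0.7$, the exponent
$\limsup_n\log\|w_n\|/\log n$ takes each of the values $-0.05$ and $-0.15$ with
positive probability.
\end{theorem}

\section{Conclusion}

At a fast equilibrium of order $p>1$, the condition $b_n/a_n\to0$ makes $x_n$
the faster iterate only outside the radius $(b_n/a_n)^{1/(p-1)}$. We have
obtained concentration bounds on both sides of this radius and matching lower
bounds for the resulting almost sure rates. These rates are not determined by
the two limiting ODEs, and they can be random.

Some cases remain open. For $\beta<\beta_*$ we have not determined the rate
when $B$ has no unstable eigenvalue but R fails. At $\beta_*=1$ our bounds in
the reversed regime differ by a factor $(\log n)^{1/(p+1)}$. If only some of
the fast directions are degenerate, Theorem \ref{th:conc}(a) still applies
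under A3, but our scaling limit and lower bounds need A4. It would also be
useful to prove the lower bounds for general martingale noise.

\begin{thebibliography}{99}

\bibitem{Benaim} M. Bena\"im, ``Dynamics of stochastic approximation
algorithms,'' \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in
Math. 1709, Springer, 1999.

\bibitem{BH} M. Bena\"im and M. W. Hirsch, ``Chain recurrence in surface
flows,'' \emph{Discrete Contin. Dyn. Syst.}, vol. 1, 1995.

\bibitem{BG} N. Berglund and B. Gentz, \emph{Noise-Induced Phenomena in
Slow-Fast Dynamical Systems}, Springer, 2006.

\bibitem{B97} V. S. Borkar, ``Stochastic approximation with two time scales,''
\emph{Systems Control Lett.}, vol. 29, 1997.

\bibitem{BP} V. S. Borkar and S. Pattathil, ``Concentration bounds for two time
scale stochastic approximation,'' \emph{Proc. 56th Allerton Conference}, 2018.

\bibitem{Chandak} S. Chandak, ``Non-expansive mappings in two-time-scale
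stochastic approximation: finite-time analysis,'' arXiv preprint, 2025.

\bibitem{CMM} Z. Chen, S. Mou and S. T. Maguluri, ``Stationary behavior of
constant stepsize SGD type algorithms: an asymptotic characterization,''
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 6, 2022.

\bibitem{Doan} T. T. Doan, ``Nonlinear two-time-scale stochastic approximation:
convergence and finite-time performance,'' \emph{IEEE Trans. Automat. Control},
vol. 68, 2023.

\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by
drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, 1982.

\bibitem{HLZ} Y. Han, X. Li and Z. Zhang, ``Finite-time decoupled convergence
in nonlinear two-time-scale stochastic approximation,'' arXiv:2401.03893.

\bibitem{KT} V. R. Konda and J. N. Tsitsiklis, ``Convergence rate of linear
two-time-scale stochastic approximation,'' \emph{Ann. Appl. Probab.}, vol. 14,
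2004.

\bibitem{KS} M. Krupa and P. Szmolyan, ``Extending geometric singular
perturbation theory to nonhyperbolic points---fold and canard points in two
dimensions,'' \emph{SIAM J. Math. Anal.}, vol. 33, 2001.

\bibitem{MEMF} J. Mendoza-Avila, D. Efimov, J. A. Moreno and L. Fridman,
``Analysis of singular perturbations for a class of interconnected homogeneous
systems: input-to-state stability approach,'' \emph{Proc. IFAC World Congress},
2020.

\bibitem{MP} A. Mokkadem and M. Pelletier, ``Convergence rate and averaging of
nonlinear two-time-scale stochastic approximation algorithms,'' \emph{Ann.
Appl. Probab.}, vol. 16, 2006.

\bibitem{PPW} I. Panageas, G. Piliouras and X. Wang, ``First-order methods
almost always avoid saddle points: the case of vanishing step-sizes,''
\emph{Proc. NeurIPS}, 2019.

\bibitem{Pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn
models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, 1990.

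\bibitem{Perko} L. Perko, \emph{Differential Equations and Dynamical Systems},
3rd ed., Springer, 2001.

\bibitem{Rosier} L. Rosier, ``Homogeneous Lyapunov function for homogeneous
continuous vector field,'' \emph{Systems Control Lett.}, vol. 19, 1992.

\bibitem{SA} D. Sarkar and V. Aggarwal, ``Nonlinear two-time-scale stochastic
approximation: a sharp phase transition and how to beat it,'' arXiv:2606.14488.

\bibitem{SBM} R. Singh, V. S. Borkar and E. Moulines, ``Finite-time
concentration and convergence rates for projected two-time-scale stochastic
approximation with Markov noise,'' arXiv:2609.34791.

\bibitem{TB} G. Thoppe and V. S. Borkar, ``A concentration bound for stochastic
approximation via Alekseev's formula,'' \emph{Stochastic Systems}, vol. 9,
2019.

\bibitem{Vid} M. Vidyasagar, ``Convergence of two time-scale stochastic
approximation: a martingale approach,'' arXiv:2603.14481.

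\end{thebibliography}

\end{document}
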